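# Size Limits of Convex Hull Formulations for Multistage Stochastic Power Generation Scheduling with a Fixed Number of Generators

Claude

*Autonomous unpublished manuscript*

Strong formulations for stochastic unit commitment rely heavily on convex hulls of individual generators. We ask whether a small group of generators coupled by load balance can be convexified as economically, in the energy and regulation reserve model of Huang, Pan, and Guan. For a fixed network, $G\ge3$ generators, and $T\ge2$ stages, we show that the convex hull on an $N$-node scenario tree has an extended formulation whose size is polynomial in $N$, of degree less than $2(G-1)^{T-1}$. For every fleet that meets two mild conditions on ramping rates and output limits, we construct trees and finely tuned loads that force degree at least $(G-1)^{T-1}/4$. On complete binary trees, two generators always admit a polynomial-size formulation, whereas three can require size $2^{\Omega(\sqrt N)}$. Finally, we isolate the effect of the reserve requirement under integer data and no transmission limits. Any three fixed generators then have a convex hull formulation of size $O(N)$ when no reserve is required. For one explicit fleet and suitable trees, a regulation-up requirement raises the necessary size to $2^{\Omega(N^{1/3})}$, even though all loads and requirements are at most 1200.

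*Key words:* ancillary services; power generation scheduling; stochastic optimization; convex hull; extension complexity

## 1. Introduction

System operators schedule energy and reserves before the net load is known. When this uncertainty is represented by a scenario tree, the schedule solves a large mixed-integer program, and the quality of its linear relaxation strongly affects the solution time. The tightest relaxation of any part of the model is the convex hull of that part. It is therefore useful to know which parts have convex hulls of manageable size.

For one generator, much is known. Polyhedral results cover the minimum-up/-down time constraints (Rajan and Takriti 2005), ramping (Damcı-Kurt et al. 2016, Knueven et al. 2018), scenario trees (Pan and Guan 2016), and several recent model variants (Elgersma et al. 2026, Tian et al. 2026). In particular, Guan et al. (2018) give an exact extended formulation for a fixed generator whose size is linear in the number of tree nodes.

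Huang et al. (2021) add regulation reserve. They describe the single-generator convex hull for two periods and for a special three-period tree, and they observe that these descriptions are polynomial in the size of the tree. They then introduce a multi-generator polytope that includes load balance. For this polytope they derive valid inequalities and separation algorithms, but no complete description.

Existing negative results do not show how large such a description must be for a fixed fleet. The strong NP-hardness result of Bendotti et al. (2019) uses a growing number of generators. So does a direct application of the knapsack lower bound of Pokutta and Van Vyve (2013). Results on the number of stages in general multistage integer programs concern running times (Klein and Reuter 2022). The closest lower bound in form is that of Gajarský et al. (2018), who show that formulations for independent sets of size $k$ need a polynomial degree that grows with $k$. We know of no published superpolynomial bound on exact linear formulations for a fixed group of generators in this model.

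In this paper, we determine the best possible degree up to an absolute constant factor. Our contributions are as follows.

1. For a fixed network, $G\ge3$, and $T\ge2$, we give an exact extended formulation of degree less than $2(G-1)^{T-1}$ in the number of nodes (Theorem 1). It includes reserve requirements and transmission limits.
2. Under conditions (A1) and (A2) of Section 2, we show that degree at least $(G-1)^{T-1}/4$ is necessary for worst-case trees and loads, even with load balance as the only coupling constraint (Theorem 2). A similar bound holds for semidefinite formulations (Corollary 1).
3. On complete binary trees, we show that the size is polynomial for two generators and can be $2^{\Omega(\sqrt N)}$ for any three generators satisfying (A1) and (A2) (Theorem 3).
4. For an explicit three-generator fleet with bounded integer data and no transmission limits, we show that a regulation-up requirement changes the worst-case size from $O(N)$ to $2^{\Omega(N^{1/3})}$ (Theorem 4).

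The lower bounds use no complexity-theoretic assumption. They follow the face-and-projection method of Fiorini et al. (2015) and use a counting lemma of Kaibel and Weltge (2015). Storing many decisions in the digits of one number is standard for knapsack problems, and passing partial sums through continuous variables appears in Bienstock and Muñoz (2018). Our constructions carry out this arithmetic using ramping, load balance, and reserve constraints, within a prescribed number of stages.

Section 2 states the model. Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Section 5 treats the reserve requirement, and Section 6 concludes. The propositions are proved in the supplement that follows the references.

## 2. Mathematical Formulation

We use the model of Huang et al. (2021). The scenario tree has $N$ nodes, its root $0$ is at stage 1, and its leaves are at stage $T$. Node $i$ has stage $t(i)$, parent $i^-$, total net load $D_i$, and reserve requirements $W_i^+$ and $W_i^-$. The set $\mathcal H_n(i)$ consists of $i$ and its descendants at most $n-1$ stages later.

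Generator $g\in\mathcal G=\{1,\dots,G\}$ has output limits $0\le\underline C^g\le\overline C^g$, ramping rate $V^g$, start-up/shut-down rate $\overline V^g$, and minimum-up/-down times $L^g,\ell^g\ge1$. We write
$$c^g=\overline C^g-\underline C^g,\qquad s^g=\overline V^g-\underline C^g,\qquad d=G-1.$$
The binary variables $y_i^g$ and $u_i^g$ indicate online status and start-up. The continuous variables are the output $r_i^g$ above the minimum and the reserves $w_i^{+g}$ and $w_i^{-g}$.

For each node $i$, the constraints are as follows. Constraints (1a)–(1e) hold for each generator, with its superscript suppressed. Those involving $i^-$ are omitted at the root.

$$y_i-y_{i^-}\le y_j\ \ \forall j\in\mathcal H_L(i),\qquad y_{i^-}-y_i\le1-y_j\ \ \forall j\in\mathcal H_\ell(i),\tag{1a}$$
$$y_i-y_{i^-}\le u_i\le\min\{y_i,1-y_{i^-}\},\tag{1b}$$
$$0\le w_i^-\le r_i,\qquad 0\le w_i^+\le c\,y_i-r_i,\tag{1c}$$
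$$r_i+w_i^+-r_{i^-}\le\overline V+(\underline C+V-\overline V)y_{i^-}-\underline Cy_i,\tag{1d}$$
$$r_{i^-}-r_i+w_i^-\le\overline V+(\underline C+V-\overline V)y_i-\underline Cy_{i^-},\tag{1e}$$
$$\sum_g(r_i^g+\underline C^gy_i^g)=D_i,\tag{1f}$$
$$\sum_gw_i^{+g}\ge W_i^+,\qquad\sum_gw_i^{-g}\ge W_i^-.\tag{1g}$$

A network with $E$ lines adds $2E$ linear inequalities in $(r_i,y_i)$ at each node. We denote the full feasible set by $\Phi$, and the set defined by (1a)–(1f) alone by $\Psi$. Thus conv($\Psi$) is the multi-generator polytope in Section 5 of Huang et al. (2021), and $\Phi=\Psi$ when $E=0$ and $W^\pm=0$.

For a generator that stays online, the right-hand sides of (1d) and (1e) equal $V$. For a generator that shuts down at $i$, constraint (1e) becomes $r_{i^-}\le s$.

An *extended formulation* of a polytope is a linear system whose solution set has the polytope as an affine image. Its *size* is its number of inequalities. We write $\operatorname{xc}(X)$ for the smallest size of an extended formulation of conv($X$). Passing to a face or an affine image does not increase this number.

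The lower bounds use the following conditions, with $G\ge3$.

**(A1)** $0<s^g<V^g$ and $s^g+V^g<c^g$ for every generator $g$.

**(A2)** $\underline C^h\le\sum_{g\notin H}V^g$ whenever $h\in H\subseteq\mathcal G$ and $|H|\le2$.

Condition (A1) is the usual parameter range stated by Huang et al. (2021). Condition (A2) says that any $G-2$ other generators can ramp enough in one period to replace the minimum output of $h$. The minimum-up/-down times are arbitrary throughout.

**Example 1.** Three identical generators with $\underline C=200$, $\overline C=600$, $V=200$, and $\overline V=350$ satisfy both conditions, with $c=400$ and $s=150$. Suppose that they serve a load of 800 with $r_i=(50,50,100)+\xi$, where $\xi$ is small and its entries sum to zero. Consider a child of $i$ with load $900-\alpha$, where $|\alpha|$ is small. Generators 1 and 2 can supply at most $900-\xi^3$ there. Hence generator 3 can shut down exactly when $\xi^3\le\alpha$. By choosing one load, we can therefore compare an output with a threshold of our choice.

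The sets $\Phi$ and $\Psi$ are also defined on trees whose leaves lie at different stages. The next proposition lets us complete such a tree.

**Proposition 1.** *Let $E=0$. Adding to a node $i$ a new child $j$ with $D_j=D_i$ and $W_j^\pm=0$ does not decrease $\operatorname{xc}(\Phi)$.*

*Proof.* See Online Supplement EC.1.1. □

## 3. Convex Hulls for a Fixed Number of Generators

In this section, we build an extended formulation by listing what an extreme point can look like near each node.

Let $\lambda$ be the largest minimum-up or minimum-down time. The *state* of node $i$ consists of $r_i$ and the values of $y$ at $i$ and its $\lambda-1$ nearest ancestors. The *record* of $i$ consists of its state, its parent's state if it has a parent, and $w_i^\pm$. Let $Z_i$ be the set of records of $i$ that occur at extreme points of conv($\Phi$). The following construction is the standard one for dynamic programs (Martin et al. 1990, Guan et al. 2018).

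**Proposition 2.** $\operatorname{xc}(\Phi)\le\sum_i|Z_i|$.

*Proof.* See Online Supplement EC.1.2. □

It remains to count the records. Load balance leaves $d$ degrees of freedom in $r_i$. Consequently, at most $d$ children of $i$ are needed to express the equations that its subtree imposes on $r_i$, however many children it has. Repeating this argument at each stage gives the following bounds.

**Proposition 3.** *Let $\gamma=2^{8G+2E+2}$ and $\sigma=1+d+\dots+d^{T-1}$. If $G\ge3$, then $|Z_i|\le\gamma^{2\sigma}N^{\sigma-1}$. If $G=2$, then $|Z_i|\le T\gamma^{3T}N^2$.*

*Proof.* See Online Supplement EC.1.3. □

**Theorem 1.** *For every $T$-stage tree with $N$ nodes and all data,*
$$\operatorname{xc}(\Phi)\le(\gamma^2N)^\sigma\quad\text{if }G\ge3,\qquad\operatorname{xc}(\Phi)\le T\gamma^{3T}N^3\quad\text{if }G=2.$$
*For $G\ge3$, the degree satisfies $\sigma<2(G-1)^{T-1}$.*

*Proof.* Sum the bounds of Proposition 3 over the $N$ nodes and apply Proposition 2. The last claim holds because $d\ge2$. □

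## 4. Multi-Period Lower Bounds

In this section, we show that the degree in Theorem 1 has the right order. We first develop the building blocks. We then consider a fixed number of periods and complete scenario trees in turn.

### 4.1. Building Blocks

For $m,q\ge2$ and $b\in\{0,\dots,q-1\}^m$, let $z(b)$ be the 0/1 vector that indicates the value of $(b_p,b_{p'})$ for each pair $p<p'$. Let $\Pi(m,q)$ be the convex hull of these vectors.

**Proposition 4.** $\operatorname{xc}(\Pi(m,q))\ge\big((q+1)/2\big)^m$.

*Proof.* See Online Supplement EC.2.1, which follows the argument of Kaibel and Weltge (2015) for $q=2$. □

We will obtain $\Pi(m,q)$ as an affine image of a face of conv($\Psi$). On this face, outputs deviate slightly from a fixed dispatch. A tight ramping constraint copies one generator's deviation to the next node, and load balance makes the deviations at each node sum to zero. We write $\xi_i(H)=\sum_{g\in H}\xi_i^g$.

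A *diagram* consists of a rooted tree of *core nodes*, a *tie set* $S_i\subseteq\mathcal G$ for each non-root core node, and a collection of selectors. Each *selector* has:

- a set $H\subseteq\mathcal G$ of one or two generators;
- a list of numbers $\alpha_1<\dots<\alpha_n$;
- core nodes $i_1,\dots,i_n$, called its *hosts*, such that $H\subseteq S_j$ for every arc $(j^-,j)$ on a path between two hosts.

The hosts may coincide, and they do so except in Section 4.3.

A *signal* of the diagram is a family of vectors $\xi_i\in\mathbb R^G$, one for each core node, such that
$$\xi_i(\mathcal G)=0,\qquad\xi_i^g=\xi_{i^-}^g\ \ \forall g\in S_i,\qquad\xi_{i_1}(H)\in\{\alpha_1,\dots,\alpha_n\}\ \text{ for each selector}.\tag{2}$$
Its *reading* is the 0/1 vector that indicates which list entry each selector takes.

A *base dispatch with margin* $M>0$ is a family of vectors $\rho_i\in\mathbb R^G$, one for each core node, such that:

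**(B1)** $M\le\rho_i^g\le c^g-M$ for all $i$ and $g$;

**(B2)** $|\rho_i^g-\rho_{i^-}^g|$ equals $V^g$ for $g\in S_i$ and is at most $V^g-2M$ for $g\notin S_i$;

**(B3)** $\rho_i^g\le s^g-M$ for all $g$ at every host $i$.

Each selector is implemented by threshold scenarios as in Example 1, together with a tight mixing inequality (Günlük and Pochet 2001).

**Proposition 5.** *Assume (A1) and (A2). Consider a diagram that has a base dispatch $\rho$ with margin $M$ and whose list entries lie in $[-M,M]$. Attach one leaf for each list entry to the corresponding host. There are loads on this tree, a face $F$ of conv($\Psi$), and an affine map $\pi$ with the following properties.*

*(i) At every point of $\Psi\cap F$, all generators are online at the core nodes, $\xi=r-\rho$ is a signal, and $\pi$ returns its reading.*

*(ii) Every signal with all entries in $[-M,M]$ arises in this way.*

*Proof.* See Online Supplement EC.2.2. □

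**Proposition 6.** *Assume (A1). If all hosts of a diagram lie at the same stage, then the diagram has a base dispatch with positive margin, and this dispatch does not depend on the lists.*

*Proof.* See Online Supplement EC.2.3. □

Multiplying all lists by a positive constant scales the signals and preserves their readings. There are only finitely many readings. Under the hypothesis of Proposition 6, we can therefore scale the lists so that they lie in $[-M,M]$ and every reading comes from a signal with entries in $[-M,M]$. Proposition 5 then gives
$$\pi(F)=\operatorname{conv}\{\text{readings of all signals}\}.\tag{3}$$

For $J\subseteq\{1,\dots,m\}$, let
$$\Lambda(J)=\Big\{\sum_{p\in J}b_pq^p:\ b_p\in\{0,\dots,q-1\}\Big\},\qquad\Lambda(\emptyset)=\{0\}.$$
We also use the classical fact that the edges of the complete graph on $2k$ vertices can be partitioned into $2k-1$ perfect matchings.

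### 4.2. Fixed Number of Periods Case

The construction stores $m$ digits in the outputs at the root. Each subtree splits a sum of these outputs into blocks of at most two digits and reads the blocks. Different subtrees pair the digits differently. Their readings agree because base-$q$ expansions are unique.

**Theorem 2.** *Let $G\ge3$ generators satisfy (A1) and (A2), and let $T\ge2$. Put $m=G-1$ if $T=2$, and $m=(G-2)(G-1)^{T-2}$ if $T\ge3$. For every $N\ge8m^2$, there are a $T$-stage tree with at most $N$ nodes and loads for which*
$$\operatorname{xc}(\Psi)\ge\left(\frac N{8m^2}\right)^{m/2}.$$
*The degree satisfies $m/2\ge(G-1)^{T-1}/4$.*

*Proof.* Let $q=\lfloor\sqrt{N/(2m^2)}\rfloor\ge2$ and $k=m/d$. Partition $\{1,\dots,m\}$ into sets $\Gamma_1,\dots,\Gamma_d$ of size $k$, and write $\Gamma_S=\bigcup_{g\in S}\Gamma_g$.

**(One branch)** Let $S\subseteq\{1,\dots,d\}$ have one or two elements, and fix a partition of $\Gamma_S$ into $k$ blocks. If $T=2$, then $k=1$. In this case the branch is a single selector at the root, with $H=S$ and list $\Lambda(\Gamma_S)$.

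If $T\ge3$, the branch begins with a child of the root whose tie set is $S$. Call the generators outside $S_i$ the *outlets* of node $i$. Give each branch node at stages $2,\dots,T-2$ one child with tie set $\{g\}$ for each outlet $g$.

By (2), the outlet values at a node sum to the negative of the sum of its tied values. At stage $T-1$, the branch has $(G-|S|)d^{T-3}\ge k$ outlets, and their values sum to $(-1)^T\xi_0(S)$. Assign the $k$ blocks to $k$ of these outlets, and assign the empty block to the others. On an outlet $g$ with block $J$, place a selector with $H=\{g\}$ and list $(-1)^T\Lambda(J)$.

In both cases, the branch forces $\xi_0(S)\in\Lambda(\Gamma_S)$, and each selector reads the base-$q$ digits of $\xi_0(S)$ in its block. Conversely, any root vector with $\xi_0(S)\in\Lambda(\Gamma_S)$ extends to the branch: set the last outlets from the digits, and compute the other values upward using (2).

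**(The diagram)** For each $S=\{g\}$, use one branch whose blocks are singletons. For each two-element set $S$, use $2k-1$ branches whose blocks are given by perfect matchings that partition the pairs in $\Gamma_S$.

The singleton branches force
$$\xi_0^g=\sum_{p\in\Gamma_g}b_pq^p,\qquad g=1,\dots,d,$$
for some $b\in\{0,\dots,q-1\}^m$. Every $b$ occurs, because $\xi_0^G$ can balance the root. Since $d\ge2$, each pair $\{p,p'\}$ is a block of some branch, and its selector reads $(b_p,b_{p'})$. All hosts lie at stage $T-1$. By (3), a face of conv($\Psi$) therefore maps affinely onto $\Pi(m,q)$.

**(Size)** The number of branches is $d+\binom d2(2k-1)\le d^2k$. For $T\ge3$, a branch has at most $d^{T-2}\le2k$ core nodes and at most $2k$ last outlets, and hence at most $kq^2+k$ leaves. For $T=2$, it adds at most $q^2$ leaves. All leaves are at stage $T$, and the number of nodes is at most
$$1+d^2k^2(q^2+3)\le2m^2q^2\le N.$$
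Since $(q+1)/2\ge\sqrt{N/(8m^2)}$, Proposition 4 gives the bound. The last claim follows from $G-2\ge(G-1)/2$. □

**Remark 1.** The degrees in Theorems 1 and 2 differ by a factor of less than 8 for all $G\ge3$ and $T\ge2$. The factor tends to 2 as $G$ grows.

A *semidefinite formulation of size $n$* represents a polytope as an affine image of an affine section of the cone of $n\times n$ positive semidefinite matrices.

**Corollary 1.** *Fix the generators and $T$ as in Theorem 2. As $N\to\infty$, every semidefinite formulation of conv($\Psi$) for the instances constructed above has size at least $N^{(m-2)/8-o(1)}$.*

*Proof.* See Online Supplement EC.2.4. □

### 4.3. Complete Scenario Tree Case

The trees in Theorem 2 have nodes with many children. We now consider complete $K$-ary trees, the shape used in the experiments of Huang et al. (2021).

**Theorem 3.** *Consider the complete $K$-ary tree with $K\ge2$, $T\ge6$ stages, and $N$ nodes.*

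*(a) For two generators and a fixed network, $\operatorname{xc}(\Phi)$ is bounded by a polynomial in $N$ that does not depend on $K$, $T$, or the remaining data.*

*(b) For any three generators satisfying (A1) and (A2), there are loads for which $\operatorname{xc}(\Psi)\ge1.5^{\,2^{(T-3)/2}}$. For $K=2$, this bound is at least $1.5^{\sqrt{N/8}}$.*

*Proof.* Part (a) follows from Theorem 1 and $2^T\le N+1$.

For (b), let $q=2$, $\nu=\lfloor T/2\rfloor-2$, and $m=2^{\nu+1}\ge2^{(T-3)/2}$. Begin the diagram with a complete binary tree on stages $1,\dots,\nu+2$, with all tie sets equal to $\{1\}$. Its last stage has $m$ nodes. Partition the pairs in $\{1,\dots,m\}$ into $m-1$ perfect matchings, and assign the matchings to distinct nodes of this stage.

Below each assigned node, add $\nu$ stages by giving each node one child per outlet, as in Theorem 2. This yields $m/2$ nodes at stage $2\nu+2$, whose tied values sum to $(-1)^\nu\xi_0^1$. Assign the pairs of the matching to these nodes.

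If such a node has tie set $\{g\}$ and pair $J$, give it two children with tie set $\{g\}$. These children host one selector with $H=\{g\}$ and the four-entry list $(-1)^\nu\Lambda(J)$. Each child hosts two entries.

As in Theorem 2, the possible values of $\xi_0^1$ are exactly those in $\Lambda(\{1,\dots,m\})$, and the selectors read every pair of its binary digits. All hosts lie at stage $2\nu+3$. By (3) and Proposition 4, the resulting tree has $\operatorname{xc}(\Psi)\ge1.5^m$. It has $2\nu+4\le T$ stages and at most two children per node, so Proposition 1 extends the bound to the complete $K$-ary tree. For $K=2$, use $N<2^T$. □

**Remark 2.** Huang et al. (2021) separate their exponential families (17) and (18) by path computations in acyclic graphs, with arc costs that are affine in the variables. By introducing node potentials, any such family can be written with one inequality per arc and one further inequality (see Martin 1991). Theorem 3(b) therefore shows that polynomially many families of this kind, on graphs of polynomial size, cannot describe conv($\Psi$) in general, even for three generators.

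## 5. The Effect of the Regulation Reserve Requirement

The constructions of Section 4 specify loads with a precision that grows with the tree. In this section, we assume that the generator parameters, loads, and requirements are integers, and that $E=0$. Load balance alone then creates no fractional outputs for three generators.

**Proposition 7.** *Under these assumptions, $r$ is integral at every extreme point of conv($\Phi$) when $G\le2$, and at every extreme point of conv($\Psi$) when $G=3$.*

*Proof.* See Online Supplement EC.3.1. □

A reserve requirement changes the three-generator case. Suppose that one generator's reserve is limited by its ramping rate, while another generator ramps down fully and has its reserve limited by its capacity. A higher output in the previous period increases the first reserve and decreases the second. A tight requirement then fixes the *difference* of two outputs.

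**Proposition 8.** *Let $e,f,g$ be the generators of Example 1 in any order. Suppose that all three are online at node $i$, with*
$$(r_i^e,r_i^f,r_i^g)=(250+\xi^e,\ 100+\xi^f,\ 250+\xi^g).$$
*Attach to $i$ a leaf $j$ with $D_j=900$, $W_j^+=650$, and $W_j^-=0$. There is a set of valid inequalities at $j$ whose simultaneous tightness implies $\xi^f=\xi^g$. Conversely, if $\xi^f=\xi^g$ and all entries of $\xi$ lie in $[-25,25]$, then some feasible decision at $j$ makes all of them tight.*

*Proof.* See Online Supplement EC.3.2. □

When the deviations also sum to zero, we obtain $\xi^e=-2\xi^g$. Repeated doubling replaces the precision that the loads supplied in Section 4.

**Theorem 4.** *Assume integer data and $E=0$.*

*(a) For any fixed generators, $\operatorname{xc}(\Phi)=O(N)$ when $G\le2$, and $\operatorname{xc}(\Psi)=O(N)$ when $G=3$. The implied constants depend only on the generators.*

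*(b) For the three generators of Example 1 and every $m\ge2$, there is an instance with $N\le53m^3$ nodes, integer loads in $[800,1200]$, $W_i^+\in\{0,650\}$, and $W_i^-=0$, for which $\operatorname{xc}(\Phi)\ge1.5^m$.*

*Proof.* **(a)** At an extreme point, $w_i^\pm$ is determined by $r_{i^-}$, $r_i$, $y_{i^-}$, $y_i$, and the set of tight inequalities at $i$. Proposition 7 thus gives
$$|Z_i|\le\gamma\,2^{G(\lambda+1)}\prod_g(c^g+1)^2,$$
and Proposition 2 applies.

**(b) (The diagram)** Attach $m$ chains to the root, indexed by $p=1,\dots,m$. Number the nodes of each chain $n=1,\dots,4m+1$, and give the root number $0$. At node $n$, call generators $n$, $n+1$, and $n+2$ (modulo 3) the *inlet*, *outlet*, and *spare*. The tie set of a chain node consists of its inlet, which is its parent's outlet.

Set $\rho=100$ for each spare. For the inlet and outlet, set $\rho=50$ at odd nodes and $\rho=250$ at even nodes. All hosts will be odd nodes, so (B1)–(B3) hold with $M=25$.

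Define sets $A_{p,j}$ for $j=1,\dots,m+1$ by the following table.

| Chain | $j<p$ | $j=p$ | $p<j\le m$ | $j=m+1$ |
|---|---|---|---|---|
| $p<m$ | $\{0,1\}$ | $\{0,-1\}$ | $\{0,1,6,7\}$ | $\{0,8\}$ |
| $p=m$ | $\{0,1\}$ | $\{0,1\}$ | not applicable | $\{0\}$ |

In chain $p$, place the following selectors:

- on the spare of node $4j-3$, the list $-A_{p,j}$, for $j\le m+1$;
- on the spare of node $4j-1$, the list $\{0\}$, for $j\le m$;
- on the outlet of node $4m+1$, the list $\{0\}$.

Apply Proposition 5, with zero reserve requirements at all of its nodes. Then attach the leaf of Proposition 8 to every even node $n\ge2$, taking $g$ to be the inlet and $f$ the spare.

Consider the face of conv($\Phi$) on which the earlier variables lie in $F$ and all inequalities from Proposition 8 are tight. Each point of $\Phi$ on this face gives a signal whose spare and inlet values agree at every even node $n\ge2$. Every such signal with entries in $[-25,25]$ occurs.

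**(One chain)** Let $\theta_j$ and $-v_j$ be the inlet and spare values at node $4j-3$, so that $v_j\in A_{p,j}$. For $j\le m$, the outlet values at nodes $4j-3,\dots,4j$ are, in order,
$$-(\theta_j-v_j),\qquad2(\theta_j-v_j),\qquad-2(\theta_j-v_j),\qquad4(\theta_j-v_j).$$
Thus $\theta_{j+1}=4(\theta_j-v_j)$. The last selector gives $\theta_{m+1}=v_{m+1}$. Hence values $v_j\in A_{p,j}$ are compatible with the root exactly when
$$\xi_0^1=\sum_{j=1}^{m+1}4^{1-j}v_j.\tag{4}$$
In that case, every value on the chain has absolute value at most $8\cdot\frac43<25$.

**(Decoding)** Chain $m$ gives $\xi_0^1=\sum_{j=1}^m4^{1-j}b_j$ for some $b\in\{0,1\}^m$. In a chain $p<m$, we can write the selected values uniquely in terms of binary numbers $b'_j$ and $a_j$:
$$v_j=b'_j\ \ (j<p),\qquad v_p=-b'_p,\qquad v_j=b'_j+6a_j\ \ (p<j\le m),\qquad v_{m+1}=8a_{m+1}.$$
Put $a_p=b'_p$. Then (4) becomes $\sum_{j=1}^m4^{1-j}\varepsilon_j=0$, where
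$$\varepsilon_j=\begin{cases}b'_j-b_j,&j<p,\\ b'_j-b_j+2(a_{j+1}-a_j),&j\ge p.\end{cases}$$
The last nonzero $\varepsilon_j$ would have to be divisible by 4. Since $|\varepsilon_j|\le3$, all $\varepsilon_j$ vanish. Parity now gives $b'=b$ and $a_{m+1}=\dots=a_p=b_p$.

For $p<j\le m$, the selector at node $4j-3$ of chain $p$ therefore reads $(b_p,b_j)$. Conversely, for every $b$, these choices satisfy (4) in all chains, and we may take $\xi_0=(\xi_0^1,-\xi_0^1,0)$. The face thus maps affinely onto $\Pi(m,2)$. Proposition 4 gives $\operatorname{xc}(\Phi)\ge1.5^m$.

**(Size and data)** The tree has $4m+3$ stages and at most $m(7m+5)$ leaves. Extend every leaf to the last stage by Proposition 1. This gives
$$N\le m(7m+5)(4m+3)\le53m^3.$$
By (EC.1) and (EC.2), the core loads are 800 and 1200, and the loads at selector leaves are integers between 899 and 950. The reserve leaves have load 900. □

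## 6. Conclusions

We studied how far polynomial-size convex hull results for one generator extend to coupled generators on a scenario tree. With auxiliary variables, they extend to every fixed fleet, network, and horizon. For $G\ge3$ generators satisfying (A1) and (A2), however, the best worst-case degree is of order $(G-1)^{T-1}$. On complete binary trees, polynomial size is lost between two and three generators. With integer data and no transmission limits, three fixed generators have a linear-size formulation, and a regulation-up requirement can make every exact linear formulation superpolynomial.

These are worst-case results about exact descriptions of the whole polytope. They do not limit how much of the integrality gap a few inequalities can close on typical instances. Our bounds also do not determine the constant factor in the degree, or the size needed for two generators with unrestricted loads on deep, narrow trees.

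# Online Supplement

## EC.1. Proofs for the Formulation and the Upper Bounds

### EC.1.1. Proof for Proposition 1

A feasible point on the larger tree restricts to a feasible point on the smaller tree. Conversely, extend a feasible point by setting $y_j=y_i$, $r_j=r_i$, $u_j=0$, and $w_j^\pm=0$. Constraints (1b)–(1g) hold at $j$. Each new constraint (1a) either has left-hand side zero or repeats a constraint already imposed on $y_i$. The old polytope is therefore a coordinate projection of the new one. □

### EC.1.2. Proof for Proposition 2

Since $u_i^g=y_i^g(1-y_{i^-}^g)$, every constraint of $\Phi$ can be checked within a single record.

Introduce a variable $\mu_{i,z}\ge0$ for each $z\in Z_i$, and require $\sum_z\mu_{0,z}=1$. For each non-root node $i$ and each possible parent state, require the total weight of the records of $i$ with that parent state to equal the total weight of the records of $i^-$ with that state. Define the original variables at $i$ as the $\mu_i$-weighted averages of their values in the records. This system has $\sum_i|Z_i|$ inequalities.

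Every extreme point of conv($\Phi$) gives a 0/1 solution. Conversely, take any solution $\mu$ and draw the root record from $\mu_0$. Moving down the tree, draw the record of $i$ from $\mu_i$ conditioned on the state drawn at $i^-$. The records drawn agree wherever they overlap, so they define a point of $\Phi$. By induction, the record of $i$ has distribution $\mu_i$. The image of $\mu$ is thus the expectation of a random point of $\Phi$. □

### EC.1.3. Proof for Proposition 3

Fix an extreme point of conv($\Phi$). The *label* of node $i$ consists of $(y_{i^-},y_i)$ and the set of tight inequalities at $i$ among (1c)–(1e), (1g), and the line limits. There are at most $6G+2+2E$ such inequalities, so each node has at most $\gamma$ possible labels.

A node and its label determine a system of equations in $(r_{i^-},r_i,w_i^\pm)$, consisting of the tight inequalities and (1f). We call this *system $i$*. Because the point is extreme, the union of all these systems has a unique solution.

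Let $U_i^0\subseteq\mathbb R^G$ be the $d$-dimensional affine space of vectors $r_i$ satisfying (1f). Let $U_i\subseteq U_i^0$ consist of those vectors that extend to a solution of the systems of all proper descendants of $i$. Then
$$U_i=U_i^0\cap\bigcap_{j:\,j^-=i}\{r_i:\text{ system }j\text{ has a solution with this }r_i\text{ and with }r_j\in U_j\}.$$
These sets are affine spaces with a common point. When they are intersected one at a time, each strict decrease lowers the dimension. Hence at most $d$ children suffice to obtain $U_i$.

Choose such children recursively. We obtain a labeled subtree rooted at $i$, with at most $d$ children per node, that determines $U_i$. We call it the *certificate* of $i$.

The certificate of $i$ and the value of $r_{i^-}$ determine $(r_i,w_i^\pm)$; at the root, the certificate alone does so. To see this, suppose that system $i$ has a second solution with the same $r_{i^-}$ and with $r_i\in U_i$. This solution extends to the descendants of $i$. Leaving all other variables unchanged gives a second solution of the whole system, which is impossible. It follows that the certificates on the path from the root to $i$ determine the record of $i$.

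**Case $G\ge3$.** Let $\tau=T-t(i)$. A certificate of $i$ has at most $d^\tau$ childless nodes, and these nodes determine its shape. It has at most $1+d+\dots+d^\tau\le2d^\tau$ nodes in total. There are therefore at most $N^{d^\tau}\gamma^{2d^\tau}$ certificates when $\tau\ge1$, and at most $\gamma$ when $\tau=0$. Multiplying along a path gives $|Z_i|\le N^{\sigma-1}\gamma^{2\sigma}$.

**Case $G=2$.** Each certificate is a path, so each node has at most $N\gamma^T$ certificates. Each $U_j$ is either a point or all of $U_j^0$. In the latter case, the label of $j$ alone is a certificate.

Let $a$ be the last proper ancestor of $i$ for which $U_a$ is a point, if one exists. Its certificate determines $r_a$. The labels then determine all later outputs on the path up to $r_{i^-}$. If there is no such ancestor, the labels determine these outputs starting from the root.

Thus the record of $i$ is determined by the labels on its path, the choice of $a$ (including the choice of none), and the certificates of $a$ and $i$. This gives $|Z_i|\le\gamma^T\cdot T\cdot(N\gamma^T)^2$. □

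## EC.2. Proofs for the Multi-Period Lower Bounds

### EC.2.1. Proof for Proposition 4

We use the following fact from Kaibel and Weltge (2015, proof of Theorem 1). Let $R$ be a family of pairs $(A,B)$ of disjoint subsets of a finite set $\Omega$. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in R$, then $|R|\le2^{|\Omega|}$.

Take $\Omega=\{1,\dots,m\}\times\{1,\dots,q-1\}$ and $B(b)=\{(p,b_p):b_p\ne0\}$. For $A\subseteq\Omega$, the nonnegative quantity $(1-|A\cap B(b)|)^2$ is an affine function of $z(b)$. It defines a face $F_A$ of $\Pi(m,q)$ that contains $z(b)$ exactly when $|A\cap B(b)|=1$.

Consider an extended formulation of $\Pi(m,q)$. Associate with each of its inequalities the family of disjoint pairs $(A,B(b))$ for which the inequality is tight on the whole preimage of $F_A$, but not on the whole preimage of $z(b)$. This family satisfies the hypothesis above, because $|A\cap B(b')|=1$ would put $z(b')$ in $F_A$.

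Every disjoint pair $(A,B(b))$ belongs to one of these families. If $F_A$ is nonempty, its preimage is the face defined by the inequalities that are tight on it, and this face misses the preimage of $z(b)$. If $F_A$ is empty, we only need an inequality that is slack at some preimage of $z(b)$. One exists, since otherwise the formulation would describe a translated cone, whose bounded image would be a single point.

The number of disjoint pairs is
$$\sum_b2^{|\Omega|-|B(b)|}=2^{|\Omega|}\Big(1+\frac{q-1}2\Big)^m.$$
Each inequality accounts for at most $2^{|\Omega|}$ of them, which proves the bound. □

### EC.2.2. Proof for Proposition 5

**(Loads)** At a core node $i$, set
$$D_i=\sum_g(\underline C^g+\rho_i^g).\tag{EC.1}$$
For each selector, fix a generator $h\in H$. For the leaf $j$ associated with entry $\alpha$ and host $i$, set
$$D_j=\sum_{g\ne h}\underline C^g+R_i-\alpha,\qquad\text{where }R_i=\sum_{g\notin H}(\rho_i^g+V^g).\tag{EC.2}$$

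**(The face)** First impose the following equalities, each of which makes a valid inequality tight:

- all reserves are zero, and all generators are online at the core nodes;
- at each selector leaf $j$, we have $y_j^g=1$ for $g\ne h$ and $r_j^g=0$ for $g\in H\setminus\{h\}$;
- at the leaf of the largest entry $\alpha_n$ of each selector, generator $h$ is offline.

On this face, the ramping constraints between core nodes read $|r_i^g-r_{i^-}^g|\le V^g$. By (B2), imposing $r_i^g-r_{i^-}^g=\rho_i^g-\rho_{i^-}^g$ for all $g\in S_i$ gives a smaller face. On it, $\xi=r-\rho$ satisfies the first two conditions in (2). In particular, $\xi_i(H)$ has a common value $x$ at all hosts of a given selector.

At a leaf with host $i$, the generators outside $H$ can supply at most
$$\sum_{g\notin H}(r_i^g+V^g)=R_i-x$$
above their minimum outputs. If $h$ is offline, they must supply $R_i-\alpha$. Let $\eta_l$ be the status of $h$ at the leaf of $\alpha_l$. Then $\eta_l=0$ implies $x\le\alpha_l$.

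Let $l$ be the first index with $\eta_l=0$, which exists because $\eta_n=0$. Then
$$x\le\alpha_l\le\alpha_1+\sum_{l'=1}^{n-1}(\alpha_{l'+1}-\alpha_{l'})\eta_{l'}.$$
The inequality between the two outer expressions is therefore valid on the current face. At a point of $\Psi$, it is tight exactly when $x=\alpha_l$ and $\eta_{l'}=0$ for all $l'\ge l$.

Let $F$ be the face on which this inequality is tight for every selector. With $\eta_0=1$, the difference $\eta_{l-1}-\eta_l$ indicates whether $x=\alpha_l$. These differences define $\pi$ and prove (i).

**(Attainment)** Take a signal with entries in $[-M,M]$, and set $r=\rho+\xi$ at the core nodes. Conditions (B1) and (B2) and equation (EC.1) give feasibility there.

At a host $i$, we have $0\le r_i^g\le s^g$ for all $g$. By (A1), generator $h$ may shut down at a leaf of $i$, and any online generator $g$ may take any value in $[0,r_i^g+V^g]$ there. Conditions (A1), (B1), and (B3) also give $2M\le V^h$. For the leaf of an entry $\alpha$, we consider two cases.

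1. If $\alpha\ge x$, shut down $h$. The generators outside $H$ must supply $R_i-\alpha$. This amount lies in $[0,R_i-x]$, because $R_i\ge M\ge\alpha\ge x$.
2. If $\alpha<x$, keep $h$ online. Generator $h$ and the generators outside $H$ must supply $R_i-\alpha-\underline C^h$. This amount is nonnegative by (A2) and $\rho_i^g\ge M\ge\alpha$. It is at most $R_i-x+V^h$, because $x-\alpha\le2M\le V^h$.

In both cases the load can be met. No generator starts up, and shut-downs occur only at leaves, so (1a) and (1b) hold with $u=0$. The resulting point lies in $F$, which proves (ii). □

### EC.2.3. Proof for Proposition 6

Let the diagram have $\tau$ stages. Put $s^*=\min_gs^g$ and $M=s^*/(8\tau)$. Call a node *low* if its stage has the same parity as the stage of the hosts, and *high* otherwise.

Define offsets by $o_0^g=s^*/2$ and
$$o_i^g=\begin{cases}o_{i^-}^g,&g\in S_i,\\ o_{i^-}^g+2M,&g\notin S_i\text{ and }i\text{ is low},\\ o_{i^-}^g-2M,&g\notin S_i\text{ and }i\text{ is high}.\end{cases}$$
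All offsets lie in $[s^*/4,3s^*/4]$. Set $\rho_i^g=o_i^g$ at low nodes and $\rho_i^g=V^g+o_i^g$ at high nodes. Conditions (B1) and (B3) follow from $M\le s^*/8$ and $s^g+V^g<c^g$.

Every arc joins a low node and a high node. The value of $\rho^g$ at its high end exceeds the value at its low end by $V^g$ if $g$ is tied, and by $V^g-2M>0$ otherwise. This proves (B2). □

### EC.2.4. Proof for Corollary 1

We use the following consequence of Theorems 1.8 and 1.12 of Lee et al. (2015); the latter theorem is due to Grigoriev (2001). For odd $n$, let
$$f(x_1,\dots,x_n)=\Big(\frac n2-\sum_lx_l\Big)^2-\frac14.$$
There is a constant $\kappa_n>0$ such that, for $q\ge2n$, the matrix with entries $f(x_S)$ has positive semidefinite rank at least $\kappa_n(q/\log q)^{(n-1)/4}$. Here $x$ ranges over $\{0,1\}^q$, and $S$ ranges over the $n$-element sets of coordinates.

Let $n$ be the largest odd integer that is at most $m$, and index the coordinates of $x$ by $0,\dots,q-1$. For each $x$, the quantity $f(x_{b_1},\dots,x_{b_n})$ is a nonnegative affine function of $z(b)$. Restricting to $b_1<\dots<b_n$ shows that the matrix above is, up to transposition, a submatrix of a slack matrix of $\Pi(m,q)$.

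The positive semidefinite rank of a slack matrix bounds the size of a semidefinite formulation from below (Lee et al. 2015, Proposition 1.10). Allowing affine maps in place of linear ones changes the size by at most one. Semidefinite formulations pass to faces and affine images, so the bound applies to conv($\Psi$). The claim follows from $n-1\ge m-2$ and $q=\Theta(\sqrt N)$. □

## EC.3. Proofs for the Regulation Reserve Results

### EC.3.1. Proof for Proposition 7

By (1f), $r_i(\mathcal G)$ is an integer at every node. This settles the case $G=1$. For $G\in\{2,3\}$, take a feasible point at which $r$ is not integral. Keeping $(y,u)$ fixed, we construct a nonzero direction that preserves every tight constraint. This shows that the point is not extreme.

**(Outputs)** We first construct $\delta\ne0$ such that
$$\delta_i(\mathcal G)=0,\qquad\delta_i^g=0\ \text{ if }r_i^g\in\mathbb Z,\qquad\delta_i^g=\delta_{i^-}^g\ \text{ if }r_i^g-r_{i^-}^g\in\mathbb Z.\tag{EC.3}$$

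Choose a node of the earliest stage that has a fractional output. It has at least two fractional outputs. Set $\delta$ to $1$ and $-1$ on two of them. Set $\delta=0$ on the remaining coordinate, if any, and at all nodes outside the subtree of this node.

Now move down the subtree. At a node $j$, let $S=\{g:r_j^g-r_{j^-}^g\in\mathbb Z\}$. These $G$ differences have an integer sum, so $|S|\ne G-1$. There are three cases.

1. If $S=\mathcal G$, set $\delta_j=\delta_{j^-}$.
2. If $S=\emptyset$, set $\delta_j=0$.
3. Otherwise, $G=3$ and $S=\{g\}$. If $\delta_{j^-}^g=0$, set $\delta_j=0$. If not, then $r_j^g$ is fractional, and so is some other $r_j^h$. Set $\delta_j^g=\delta_{j^-}^g$, $\delta_j^h=-\delta_{j^-}^g$, and the third coordinate to zero.

Each case preserves (EC.3).

**(Reserves)** The variable $w_i^{+g}$ has lower bound $0$. Up to integer constants, its upper bounds are $-r_i^g$ and, except at the root, $r_{i^-}^g-r_i^g$. Along $\delta$, these bounds change at rates
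$$0,\qquad-\delta_i^g,\qquad\delta_{i^-}^g-\delta_i^g.$$
If two of the bounds are tight, then the corresponding one of $r_i^g$, $r_i^g-r_{i^-}^g$, and $r_{i^-}^g$ is an integer. The two rates then agree by (EC.3). We can therefore move $w_i^{+g}$ at the common rate of its tight bounds, or at rate zero if it has none. The same argument, with signs reversed, applies to $w_i^{-g}$. This proves the claim for $\Psi$.

**(Requirements when $G=2$)** Suppose that the regulation-up requirement is tight at $i$. If one of the two reserves has no tight bound, choose its rate to cancel the rate of the other.

Otherwise, the sum of the two reserves equals an integer plus $r_{i^-}(B)-r_i(A)$, for some $B\subseteq A\subseteq\{1,2\}$. This last expression is an integer, because $W_i^+$ is an integer. If $|A|\le1$, its rate is zero by (EC.3). If $A=\mathcal G$, then $\delta_i(A)=0$ and $r_{i^-}(B)$ is an integer, so $\delta_{i^-}(B)=0$ by (EC.3). In all cases the requirement stays tight. The regulation-down requirement is treated in the same way. □

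### EC.3.2. Proof for Proposition 8

At node $j$, make the following inequalities tight:

- $y_j\le1$ and $w_j^-\ge0$ for all three generators;
- $w_j^{+e}\ge0$;
- $r_j^f\ge0$ and the ramping-up constraint (1d) for $f$;
- the ramping-down constraint (1e) and the capacity bound in (1c) for $g$;
- the regulation-up requirement.

The first four groups, together with load balance, give
$$(r_j^e,r_j^f,r_j^g)=(250-\xi^g,\ 0,\ 50+\xi^g),$$
$$(w_j^{+e},w_j^{+f},w_j^{+g})=(0,\ 300+\xi^f,\ 350-\xi^g).$$
The reserves sum to $650+\xi^f-\xi^g$. Hence the requirement is tight exactly when $\xi^f=\xi^g$.

For the converse, take these values and $u_j=0$. They are nonnegative when the entries of $\xi$ lie in $[-25,25]$. The remaining limits hold as follows.

- Generator $e$ has $r_j^e\le275\le c$, and its output changes by at most $50\le V$.
- Generator $f$ has $r_j^f+w_j^{+f}\le325\le c$, and it ramps down by at most $125\le V$.
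- Generator $g$ has $r_j^g+w_j^{+g}-r_i^g=150-\xi^g\le V$.

All generators stay online, so (1a) and (1b) also hold. □
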